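# A criterion for optimality and admissibility of the sign procedure for market graph identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The market graph of a sign similarity network is usually identified by counting sign coincidences. Kalyagin, Koldanov and Pardalos proved that, under a symmetry condition, this procedure is optimal among unbiased procedures which decide on each edge from the signs of its two stocks only. We determine when this restriction can be removed. For convex models, one linear condition makes the procedure optimal among all unbiased procedures and, at an interior threshold, admissible among all procedures. If the condition fails, then under mild assumptions a uniformly better unbiased procedure exists. The condition holds for the model of all distributions, so no symmetry is needed. For mixtures of $k$ Gaussian, Student or elliptical distributions and sample size $n$, the procedure is optimal if $k\ge n+2$, and inadmissible at regular significance levels if $k\le (n-1)/4$. If the centre of the distribution is unknown, unbiased identification in such rich models is no better than a random guess.

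## 1 Introduction

A market network is a complete graph whose nodes are stocks and whose edge weights measure similarity of returns. The market graph, introduced in [2], keeps the edges whose weight exceeds a threshold. The weights are not observed, so the graph has to be identified by a statistical procedure. For Pearson correlations this problem was studied in [11], within the multiple decision theory of Lehmann [12].

In the sign similarity network the weight of an edge is the probability of sign coincidence. Kalyagin, Koldanov and Pardalos [9] proved that the procedure $\delta^{Sg}$ built from binomial tests has the smallest risk for an additive loss. Their theorem has four further assumptions:

1. a competing procedure decides on the edge $(i,j)$ from the signs of stocks $i$ and $j$ only;
2. the signs are pairwise symmetric;
3. the competing procedure is unbiased;
4. the centre of the distribution is known.

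Later work showed that the risk of sign procedures does not depend on the radial part of an elliptical distribution [7]; see also [10] and the monograph [8]. We are not aware of a finite-sample optimality theorem for this network which allows competitors to use the whole sample.

In the present paper we examine all four assumptions. Theorem 1 removes the first two under a condition on the model, and shows that the condition is also necessary. It also proves admissibility without the third assumption. Theorem 2 treats mixtures of elliptical distributions, and finds that optimality sets in when the number of components is of the order of the sample size. Theorem 3 shows that the fourth assumption cannot be dropped.

Several ideas come from earlier work.

- The reduction to individual edges is Lehmann's [12].
- Reweighting an alternative to obtain a null distribution is the classical proof of optimality of the sign test; see Fraser [4] and [13, Section 3.8]. That proof needs the reweighted distribution to belong to the model. It therefore covers single edge tests in the two largest models of Corollary 1, but not the mixture models or the general criterion.
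- Polarization of expectations over mixtures is standard in the theory of complete order statistics [5, 6, 15]. Polynomial power functions are used to study unbiased multinomial tests in [16].
- In dual form, our condition resembles the Lehmann–Scheffé criterion for best unbiased estimators [14].
- Cohen and Sackrowitz [3] proved admissibility of single-step procedures for normal means, under an intraclass covariance condition. They differentiate the risk at the point where all hypotheses meet. We expand at the same kind of point, but randomized tests force us to control every order of the expansion.

The paper is organized as follows. Sections 2 and 3 describe the problem and the notions of optimality. Section 4 defines the procedure. Section 5 proves the criterion. Section 6 deals with elliptical distributions and their mixtures, and Section 7 with an unknown centre. Section 8 concludes.

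## 2 Market graph identification problem

Let $X=(X_1,\dots,X_N)$ have distribution $P$. Until Section 7 the centre is known and equal to $0$. We consider only distributions with $P(X_i=0)=0$ for all $i$. For each of the $M=N(N-1)/2$ pairs $e=\{i,j\}$ put
$$I_e(x)=\mathbf 1\{x_ix_j>0\},\qquad p_e(P)=E_PI_e .$$
Fix a threshold $p_0\in(0,1)$ and let $q_0=1-p_0$. The reference market graph is $S(P)=\{e:p_e(P)>p_0\}$. It has to be identified from independent observations $x(1),\dots,x(n)$ of $X$.

A *model* is a family $\mathcal F$ of distributions. It is *two-sided* if for every $e$ it has members $P^-,P^+$ with $p_e(P^-)<p_0<p_e(P^+)$. We write $\mathcal F_k$ for the set of mixtures of at most $k$ members of $\mathcal F$. We write $L(\mathcal F)$ for the linear span of $\mathcal F$, closed in the total variation norm. For a finite signed measure $\mu$ put
$$\ell_e(\mu)=\int(I_e-p_0)\,d\mu .$$

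Let $I_eP$ denote the measure with density $I_e$ with respect to $P$. Our condition is
$$I_eP\in L(\mathcal F)\quad\text{for all }P\in\mathcal F\text{ and all }e. \tag{C}$$
By continuity, (C) implies that $L(\mathcal F)$ is stable under multiplication by each $I_e$.

Suppose that all members of $\mathcal F$ have densities with respect to one $\sigma$-finite measure. By the Hahn–Banach theorem, (C) then fails at $e$ exactly when there is a bounded function $\xi$ with
$$E_P\,\xi=0\ \text{ for all }P\in\mathcal F,\qquad E_P(\xi I_e)\ne0\ \text{ for some }P\in\mathcal F. \tag{1}$$

## 3 Multiple decision framework and concept of optimality

A procedure $\delta$ is any measurable, possibly randomized, rule which maps the sample to a graph. Let $\varphi_e$ be the conditional probability, given the sample, that $\delta$ includes $e$. Any collection of tests $\varphi_e$ defines a procedure, by independent randomization.

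False inclusion of $e$ costs $a_e>0$, false exclusion costs $b_e>0$, and the loss $w$ is the sum of these costs. Thus
$$Risk(P,\delta)=E_P\,w(S(P),\delta)=\sum_{e\notin S(P)}a_eE_P\varphi_e+\sum_{e\in S(P)}b_e(1-E_P\varphi_e). \tag{2}$$

As in [9, 12], $\delta$ is *$w$-unbiased* on a model if $E_Pw(S(P),\delta)\le E_Pw(S',\delta)$ for every $P$ in the model and every graph $S'$. The right-hand side can be minimized edge by edge. So, with $\alpha_e=b_e/(a_e+b_e)$, unbiasedness is equivalent to
$$E_P\varphi_e\le\alpha_e\ \text{ if }p_e(P)\le p_0,\qquad E_P\varphi_e\ge\alpha_e\ \text{ if }p_e(P)>p_0, \tag{3}$$
for all $e$ and $P$.

A $w$-unbiased procedure is *optimal* if, at every point of the model, its risk is at most that of every $w$-unbiased procedure. One procedure *dominates* another if its risk is nowhere larger and somewhere smaller. A procedure is *admissible* if no procedure, biased or not, dominates it.

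## 4 Multiple decision procedure based on sign counts

The statistic $V_e=\sum_{t=1}^n I_e(x(t))$ is binomial with parameters $n$ and $p_e(P)$. The procedure $\delta^{Sg}$ has the tests
$$\varphi_e^{Sg}=\mathbf 1\{V_e>c_e\}+\gamma_e\mathbf 1\{V_e=c_e\}.$$
Here $c_e\in\{0,\dots,n\}$ and $\gamma_e\in[0,1)$ are chosen so that the expectation is $\alpha_e$ when $p_e=p_0$. These tests satisfy (3) for every $P$.

The proof in [9] uses tests of exact size $\alpha_e$ without randomization, which is the case $\gamma_e=0$. For other losses, exact size requires the randomized form.

We call the level $\alpha_e$ *regular* if $\gamma_e>0$ and $1\le c_e\le n-1$. Every level in $(p_0^n,1-q_0^n)$ is regular, except the finitely many binomial tail probabilities.

## 5 Optimality of the procedure $\delta^{Sg}$

**Theorem 1.** *Let $\mathcal P$ be a convex two-sided model.*

*(a) If (C) holds, then $\delta^{Sg}$ is optimal among all $w$-unbiased procedures, for every $n$ and all losses $a_e,b_e$.*

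*(b) Suppose that (C) holds and that $(p_0,\dots,p_0)$ is an interior point of $\{(p_e(P))_e:P\in\mathcal P\}\subset\mathbb R^M$. Then $\delta^{Sg}$ is admissible, for every $n$ and all losses.*

*(c) Suppose that the members of $\mathcal P$ have densities with respect to one $\sigma$-finite measure and that (C) fails at $e$. If $n\ge3$ and $\alpha_e$ is regular, then a $w$-unbiased procedure dominates $\delta^{Sg}$.*

So, for models with densities, an interior threshold, regular levels and $n\ge3$, the three properties (C), optimality and admissibility are equivalent.

**Proof.** There are four steps. The lemmas in them will be used again later.

To a bounded function $\psi$ of the sample we associate the continuous symmetric multilinear form
$$T_\psi(\mu_1,\dots,\mu_n)=\int\bar\psi\,d\mu_1\cdots d\mu_n ,$$
where $\bar\psi$ is the average of $\psi$ over permutations of the observations. An exponent on an argument means repetition, so that $T_\psi(P^n)=E_P\psi$.

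**First step: unbiasedness extends beyond the model.**

**Lemma 1.** *Let $\mathcal F$ be two-sided and let $\varphi_e$ satisfy (3) on $\mathcal F_{n+2}$. Then $T_{\varphi_e-\alpha_e}(\mu_1,\dots,\mu_n)=0$ whenever all $\mu_t\in L(\mathcal F)$ and all $\ell_e(\mu_t)=0$.*

*Proof.* Write $T=T_{\varphi_e-\alpha_e}$. Take $P_1,\dots,P_n\in\mathcal F$ and put $\mu=v_-P^-+v_+P^++\sum_t v_tP_t$. Then $T(\mu^n)$ is a homogeneous polynomial in $v$.

On the open positive orthant, (3) shows that this polynomial is nonpositive where $\ell_e(\mu)\le0$ and nonnegative where $\ell_e(\mu)>0$. The hyperplane $\ell_e(\mu)=0$ meets the orthant. Hence the polynomial vanishes on a relatively open part of the hyperplane, and so on all of it.

Let $\Pi\mu=\mu-\ell_e(\mu)P^-/\ell_e(P^-)$. We have shown that $T\big((\sum_t v_t\Pi P_t)^n\big)=0$ for all real $v_t$. The coefficient of $v_1\cdots v_n$ gives $T(\Pi P_1,\dots,\Pi P_n)=0$. By multilinearity and continuity, $T(\Pi\mu_1,\dots,\Pi\mu_n)=0$ for all $\mu_t\in L(\mathcal F)$. Finally, $\Pi\mu=\mu$ when $\ell_e(\mu)=0$. ∎

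**Second step: proof of (a).** Since $\mathcal P_{n+2}=\mathcal P$, part (a) is a special case of the next lemma.

**Lemma 2.** *Let $\mathcal F$ be two-sided and satisfy (C), and let $\delta$ be $w$-unbiased on $\mathcal F_{n+2}$. Then $Risk(P,\delta^{Sg})\le Risk(P,\delta)$ for every distribution $P\in L(\mathcal F)$.*

*Proof.* Fix $e$ and suppose first that $p=p_e(P)\in(0,1)$. The distribution
$$P^0=\frac{p_0}{p}I_eP+\frac{q_0}{1-p}(1-I_e)P$$
need not belong to the model. However, it lies in $L(\mathcal F)$ and has $\ell_e(P^0)=0$. By Lemma 1, $E_{P^0}\varphi_e=\alpha_e=E_{P^0}\varphi_e^{Sg}$.

The likelihood ratio of the sample under $P$ and $P^0$ is $\lambda(V_e)$, where $\lambda(v)=(p/p_0)^v((1-p)/q_0)^{n-v}$. Therefore
$$E_P(\varphi_e^{Sg}-\varphi_e)=E_{P^0}\big[(\varphi_e^{Sg}-\varphi_e)(\lambda(V_e)-\lambda(c_e))\big].$$
We have $(\varphi^{Sg}_e-\varphi_e)(V_e-c_e)\ge0$. The function $\lambda$ is increasing if $p>p_0$ and nonincreasing if $p\le p_0$. So the displayed difference is nonnegative in the first case and nonpositive in the second.

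If $p\in\{0,1\}$, apply this to $(1-t)P+t(P^-+P^+)/2$ and let $t\to0$. Now sum over the edges in (2). ∎

**Third step: proof of (b).** Let $\delta$ have risk at most that of $\delta^{Sg}$ on $\mathcal P$. Let $\psi_e$ be the average of $\varphi_e-\varphi_e^{Sg}$ over permutations of the observations, and put $T_e=T_{\psi_e}$. Note that
$$\psi_e\cdot(V_e-c_e)\le0 . \tag{4}$$
Put $\omega_e(t)=b_e$ for $t>0$ and $\omega_e(t)=-a_e$ for $t\le0$. Let $\mathcal C=\{tP:t>0,\ P\in\mathcal P\}$, which is a convex cone. By (2) and homogeneity,
$$\sum_e\omega_e(\ell_e(\mu))\,T_e(\mu^n)\ge0\qquad(\mu\in\mathcal C). \tag{5}$$

Write $L=L(\mathcal P)$, $\ell=(\ell_e)_e$, $H=L\cap\ker\ell$ and $\mathcal C_0=\mathcal C\cap H$. The interior assumption gives $\ell(\mathcal C)=\mathbb R^M$.

The span of $\mathcal C_0$ is dense in $H$. Indeed, suppose that $\mu_1,\mu_2\in\mathcal C$ and $\ell(\mu_1)=\ell(\mu_2)$. Choose $\mu_3\in\mathcal C$ with $\ell(\mu_3)=-\ell(\mu_1)$. Then $\mu_1-\mu_2=(\mu_1+\mu_3)-(\mu_2+\mu_3)\in\mathcal C_0-\mathcal C_0$. Such differences are dense in $H$: choose $\zeta_e\in\mathcal C$ with $\ell(\zeta_e)$ the $e$-th unit vector, and apply the continuous projection $\mu\mapsto\mu-\sum_e\ell_e(\mu)\zeta_e$ to the dense subspace $\mathcal C-\mathcal C$ of $L$.

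We prove the following statement by induction on $m=0,\dots,n$:

$(*_m)$ *For all $e$, $T_e(\mu_1,\dots,\mu_n)=0$ whenever all $\mu_t\in L$ and at most $m$ of them are outside $H$.*

Statement $(*_n)$ shows that the two procedures have the same risk, which proves (b).

Assume $(*_{m-1})$, which is empty for $m=0$, and fix a distribution $P\in\mathcal C_0$. For $\nu\in L$, the number $T_e(\nu^m,P^{n-m})$ depends on $\nu$ only through $h=\ell(\nu)$. Denote it by $D_e(h)$. This is a homogeneous polynomial of degree $m$ on $\mathbb R^M$. For $\nu\in\mathcal C$, substitute $\mu=P+t\nu$ in (5), divide by $t^m$ and let $t\downarrow0$. We obtain
$$W(h):=\sum_e\omega_e(h_e)D_e(h)\ge0\qquad(h\in\mathbb R^M). \tag{6}$$

It suffices to show that all $D_e$ vanish, for every such $P$. Polarization in $\nu$ and in $P\in\mathcal C_0$, together with the density just proved, then gives $(*_m)$.

We may assume that the covariance matrix $\Gamma$ of $(I_e)_e$ under $P$ is nonsingular. To see this, let $P^*\in\mathcal C_0$ be the equal mixture of $2M$ members of $\mathcal P$ whose $\ell$-values are $\pm\varepsilon$ times the unit vectors. If $\sum_e\eta_e(I_e-p_0)=0$ almost surely under $P^*$, then taking expectations under the components gives $\eta=0$. So $(1-t)P+tP^*$ has a nonsingular covariance matrix for $0<t\le 1$, and we can let $t\to0$.

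*Case 1: $m$ is even.* Suppose that some $D_e\neq0$. Number the edges $1,\dots,M$ and put $h_e=\sigma_es^{(m+1)^{e}}$, with $\sigma\in\{\pm1\}^M$. Different monomials of degree $m$ give different powers of $s$. Among the monomials occurring in some $D_e$, let $h^\beta$ give the highest power, and let $d_e$ be its coefficient in $D_e$. Letting $s\to\infty$ in (6) yields
$$\sigma^\beta\sum_e\omega_e(\sigma_e)d_e\ge0\quad\text{for all }\sigma,\qquad d\ne0. \tag{7}$$

If all exponents $\beta_e$ are even, choose $\sigma_e=-1$ where $d_e>0$ and $\sigma_e=1$ elsewhere. This contradicts (7).

Otherwise at least two exponents are odd, because $m$ is even. For each $e$ there is then an $f\neq e$ with $\beta_f$ odd, so the sum of the left-hand side of (7) over all $\sigma$ is zero. Hence equality holds in (7) for every $\sigma$. Changing one $\sigma_e$ gives $(a_e+b_e)d_e=0$ for each $e$, again a contradiction.

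*Case 2: $m$ is odd.* Let $h$ be a random vector with distribution $N(0,\Gamma)$. Since $D_e$ is odd,
$$E\,W(h)=\tfrac12\sum_e(a_e+b_e)\,E[\operatorname{sgn}(h_e)D_e(h)]. \tag{8}$$
We will show that every term is nonpositive. Then (6) forces $W=0$ almost everywhere. On each orthant $W$ is a polynomial, so $\sum_e\omega_e(\sigma_e)D_e\equiv0$ for every $\sigma$. Changing one $\sigma_e$ gives $D_e\equiv0$, as required.

Let $\Gamma_e$ be the $e$-th column of $\Gamma$. Write $h=h'+h_e\Gamma_e/\Gamma_{ee}$, where $h'$ is independent of $h_e$. By (C), the measure $\nu_e=(I_e-p_0)P$ lies in $L$, and $\ell(\nu_e)=\Gamma_e$. From $(*_0)$ and (4),
$$nT_e(\nu_e,P^{n-1})=E_P[\psi_e(V_e-np_0)]=E_P[\psi_e(V_e-c_e)]\le0. \tag{9}$$
If $m=1$, the expectation in the $e$-th term of (8) equals $E|h_e|\,D_e(\Gamma_e)/\Gamma_{ee}$. This is nonpositive by (9).

Let $m\ge3$. By $(*_1)$ the left-hand side of (9) is zero. So (4) implies that $\psi_e(V_e-c_e)=0$ almost surely under $P$. Given $h\in\mathbb R^M$, put $\nu=\sum_f(\Gamma^{-1}h)_f\,\nu_f$. This measure has a bounded density with respect to $P$, and $\ell(\nu)=h$. Integrate the identity
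$$\psi_e\cdot\Big(\sum_{t=1}^n(I_e(x(t))-p_0)+np_0-c_e\Big)=0$$
against $\nu^{\otimes(m-1)}\otimes P^{\otimes(n-m+1)}$.

The constant term vanishes by $(*_{m-1})$. So do the terms with $t\le m-1$, because $(I_e-p_0)\nu\in L$. What remains is
$$(n-m+1)\,T_e(\nu^{m-1},\nu_e,P^{n-m})=0 .$$
This says that the derivative of $D_e$ in the direction $\Gamma_e$ vanishes identically. Thus $D_e(h)=D_e(h')$ is independent of $h_e$, and every term of (8) is zero. The induction is complete.

**Fourth step: proof of (c).** We say that a bounded function of $r$ observations has *type $(r,s)$* if it vanishes unless exactly $s$ of them have $I_e=1$.

**Lemma 3.** *Let $\gamma_e>0$, $s+1\le c_e$ and $r-s\le n-c_e$. Suppose that functions $g$ and $g'$ of types $(r,s)$ and $(r,s+1)$ have the same expectation $\kappa(P)\ge0$ throughout a model. Suppose also that $\kappa(P)>0$ at some $P$ with $p_e(P)\notin\{0,p_0,1\}$. Then a $w$-unbiased procedure dominates $\delta^{Sg}$ on this model.*

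*Proof.* Apply $g$ and $g'$ to the first $r$ observations, and write $I_t=I_e(x(t))$. Put
$$\psi=\big[q_0\,g\,I_{r+1}-p_0\,g'\,(1-I_{r+1})\big]\prod_{t=r+2}^{r+c_e-s}I_t\prod_{t=r+c_e-s+1}^{n}(1-I_t).$$
This function vanishes unless $V_e=c_e$. Since $0<\gamma_e<1$, the function $\varphi_e^{Sg}+\varepsilon\psi$ is a test for small $\varepsilon>0$. With $p=p_e(P)$,
$$E_P\psi=\kappa(P)\,(p-p_0)\,p^{c_e-s-1}(1-p)^{n-c_e-r+s}.$$
Use the new test at $e$ and leave the other tests unchanged. Then (3) is preserved, and the risk (2) does not increase anywhere. It decreases at the specified $P$. ∎

Take $\xi$ from (1), and put $\xi_1=\xi I_e$ and $\xi_0=-\xi(1-I_e)$. These two functions have the same expectation $u(P)$ on $\mathcal P$, and $u\not\equiv0$. The products $\xi_0\otimes\xi_0$, $\xi_1\otimes\xi_0$ and $\xi_1\otimes\xi_1$ have types $(2,0)$, $(2,1)$ and $(2,2)$. All three have expectation $\kappa=u^2$.

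Join a point where $u\neq0$ to one of $P^\pm$ with a different value of $p_e$. On this segment, all but finitely many points have $u\ne0$ and $p_e\notin\{0,p_0,1\}$. Since $n\ge3$ and $1\le c_e\le n-1$, Lemma 3 applies with $r=2$ and with $s=0$ or $s=1$. Theorem 1 is proved. ∎

**Corollary 1.** *In each of the following models, $\delta^{Sg}$ is optimal among all $w$-unbiased procedures, and it is admissible if $p_0\ge1/2$:*

1. *all distributions, or all distributions with zero expectation;*
2. *all centrally symmetric distributions.*

**Proof.** The models are convex. Their spaces $L$ consist of all, respectively all even, finite signed measures with no mass on the coordinate hyperplanes. For zero expectation, note that a compactly supported distribution can be given mean zero by mixing in an arbitrarily small Gaussian component. As $I_e$ is even, (C) holds.

The models contain all nonsingular centred Gaussian distributions. For these, $p_e=\frac12+\frac1\pi\arcsin\rho_e$, where $\rho_e$ is the correlation. So the models are two-sided. If $p_0\ge 1/2$, the matrix with all correlations equal to $\sin\pi(p_0-\frac12)$ is positive definite, which gives the interior condition. ∎

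The corollary contains the theorem of [9]. The symmetry assumption there is that $(\operatorname{sgn}X_i,\operatorname{sgn}X_j)$ has the same distribution as its negative, for all $i,j$. Multiplying $X$ by an independent fair sign then makes $X$ centrally symmetric without changing any of these pair distributions. So the competitors allowed in [9] are $w$-unbiased on model 2, and every value of their risk is attained on it.

In the model defined by pairwise sign symmetry itself, the restriction on competitors cannot be removed when $N\ge3$. Consider all densities with this symmetry and with zero expectation. The function $\xi=\operatorname{sgn}x_3$ has mean zero on this model. Let the $|X_i|$ be independent half-normal variables, independent of the signs. Let $\operatorname{sgn}X_3=\operatorname{sgn}(X_1X_2)$, and let the other signs be independent and fair. This distribution belongs to the model and has $E(\xi I_{\{1,2\}})=1/2$. Hence (1) holds and Theorem 1(c) applies.

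## 6 Comparison of procedures for elliptical distributions and their mixtures

From now on $\mathcal F$ is one of three families of centred distributions with nonsingular shape matrix:

- the Gaussian distributions;
- the Student distributions with a fixed number of degrees of freedom;
- all elliptical distributions with a density.

**Theorem 2.** *Consider the model $\mathcal F_k$.*

*(a) If $k\ge n+2$, then $\delta^{Sg}$ is optimal. Moreover, no procedure which is $w$-unbiased on $\mathcal F_k$ has smaller risk than $\delta^{Sg}$ at any centrally symmetric density.*

*(b) If $k\le(n-1)/4$ and some $\alpha_e$ is regular, then a $w$-unbiased procedure dominates $\delta^{Sg}$.*

*(c) If $k=1$, $n\ge3$ and $p_0^n<\alpha_e<1-q_0^n$ for some $e$, the same is true whether or not $\alpha_e$ is regular. The new edge test has power depending on $P$ only through $p_e(P)$, and its Pitman efficiency relative to $\varphi_e^{Sg}$ exceeds one.*

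**Proof.** *First we prove (a).* We claim that $L(\mathcal F)$ is the space of all even integrable functions. This implies (C), and Lemma 2 then gives (a). By the Hahn–Banach theorem, it suffices to show that a bounded even function $\xi$ with mean zero on $\mathcal F$ vanishes almost everywhere.

In the Gaussian case, differentiate the identity $\int\xi(x)e^{-x'\Omega x/2}dx=0$ repeatedly in the entries of $\Omega$, at the identity matrix. All moments of even degree of $\xi e^{-|x|^2/2}$ vanish, and those of odd degree vanish by symmetry. The Fourier transform of this function is entire, so $\xi=0$. This also settles the third family.

In the Student case we have $\int\xi(x)(1+x'\Omega x)^{-s}dx=0$ for a fixed $s>N/2$. The same differentiation shows that the measure $\xi(x)(1+|x|^2)^{-s}dx$ annihilates all polynomials in $x/\sqrt{1+|x|^2}$. This map is a homeomorphism onto the open unit ball, so $\xi=0$ by the Weierstrass theorem.

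*Second we prove (b).* For $e=\{i,j\}$ let $Z=X_j/X_i$, so that $I_e=\mathbf 1\{Z>0\}$. If $X$ is elliptical with shape matrix $\Sigma$, the radial variable cancels in $Z$. Thus, as in the Gaussian case, $Z$ has the Cauchy density
$$\frac{\operatorname{Im}\theta}{\pi|z-\theta|^2},\qquad \theta=\sqrt{\Sigma_{jj}/\Sigma_{ii}}\,\big(\rho+\mathrm i\sqrt{1-\rho^2}\big),\qquad \rho=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}} .$$

On $\mathcal F_k$ the density of $Z$ is therefore $f=R/Q$. Here $Q(z)=\prod_{l=1}^k(z-\theta_l)(z-\bar\theta_l)$, and $R$ is a real polynomial of degree $2k-2$ which is positive on $\mathbb R$. If the $\theta_l$ are distinct and all weights are positive, then $R(\theta_l)\ne0$ for every $l$.

Take points $z_t\in(t-1,t)$, $t=0,\dots,4k-1$. Only $z_0$ is negative. Form the square matrix with rows
$$\big(1,z_t,\dots,z_t^{2k-2};\ f(z_t),z_tf(z_t),\dots,z_t^{2k}f(z_t)\big).$$
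It is singular, because $Qf-R=0$. Let $D$ be its determinant after the first block of row $0$ is replaced by zeros. Let $D'$ be its determinant after the second block of row $0$ is replaced by zeros. Then $D+D'=0$.

To compute $D$, replace the last column by the combination of columns corresponding to $Qf-R$. This does not change $D$, since $Q$ is monic. The new column has the entry $R(z_0)$ in row $0$ and zeros elsewhere.

In the remaining minor, multiply row $t$ by $Q(z_t)$. The columns become the values of the polynomials $z^aQ$, $0\le a\le2k-2$, and $z^bR$, $0\le b\le2k-1$. All of these have degree at most $4k-2$. The resulting determinant is a Vandermonde determinant times the determinant of their coefficients. Up to sign, the latter is the determinant of multiplication by $R$ modulo $Q$, which is $\prod_l|R(\theta_l)|^2$. Hence
$$D=\pm\,R(z_0)\,\frac{\prod_{1\le s<t}(z_t-z_s)}{\prod_{t\ge1}Q(z_t)}\,\prod_{l=1}^k|R(\theta_l)|^2 ,$$
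with a sign depending only on $k$.

Let $\kappa(P)=\int|D|\,dz_0\cdots dz_{4k-1}$, the integral being over the above intervals. Then $\kappa=\pm\int D=\mp\int D'$. Also, $\kappa(P)>0$ for mixtures with $k$ distinct $\theta_l$ and positive weights, and such mixtures exist with $p_e\notin\{0,p_0,1\}$.

Each term in the expansion of $D$ is a fixed polynomial times $f(z_0)$ times the values of $f$ at $2k$ distinct positive points $z_t$. After the other points are integrated out, this shows that $\kappa$ is the expectation of a fixed function of type $(2k+1,2k)$. Each term of $D'$ contains the values of $f$ at $2k+1$ distinct positive points. So $\kappa$ is also the expectation of a function of type $(2k+1,2k+1)$.

Lemma 3 now applies if $c_e\ge2k+1$. Otherwise $n-c_e\ge2k+1$, because $n\ge 4k+1$. In that case use the same construction for $-Z$. It gives functions of types $(2k+1,1)$ and $(2k+1,0)$, and Lemma 3 applies again.

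*Third we prove (c).* Fix $0<\varepsilon\le1/4$. For three independent copies of $Z$ consider the event
$$B^+=\{Z_2>0,\ -\varepsilon Z_2<Z_1<0,\ Z_3<-Z_2/\varepsilon\}.$$
Let $B^-$ be the same event for $-Z_1,-Z_2,-Z_3$. Exactly one of the three ratios is positive on $B^+$, and exactly two on $B^-$.

Both events are scale invariant, so we may take $|\theta|=1$. Then $\rho=-\cos\pi p$, where $p=p_e(P)$. With $y=\sqrt{1-\rho^2}=\sin\pi p$,
$$f(z)=\frac{y}{\pi(z^2-2\rho z+1)},\qquad u(x):=P(-x<Z<0)=\frac y\pi\int_0^x\frac{dt}{t^2+2\rho t+1}.$$
Since $1/Z$ has the same distribution as $Z$,
$$g(p):=P(B^+)=2\int_0^1f(z)\,u(\varepsilon z)\,u(\varepsilon/z)\,dz,\qquad P(B^-)=g(1-p),\qquad 2\int_0^1f(z)\,dz=p .$$

Put $J_\varepsilon(p)=g(p)/(y\varepsilon/\pi)^2$. We claim that
$$J_\varepsilon(p)=p+O(\sqrt\varepsilon)\quad\text{uniformly in }p\in(0,1). \tag{10}$$
For $0<x<1$ we have
$$\frac{yx}{\pi(1+x)}\le u(x)\le\frac{yx}{\pi(1-x)} .$$
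In particular, $u(x)\le2x$ for all $x>0$.

If $\sqrt\varepsilon\le z\le1$, these bounds give $u(\varepsilon z)u(\varepsilon/z)=(y\varepsilon/\pi)^2(1+O(\sqrt\varepsilon))$. If $0<z<\sqrt\varepsilon$, then $f(z)\le4y/\pi$, $u(\varepsilon z)\le2y\varepsilon z/\pi$ and $u(\varepsilon/z)\le2\varepsilon/z$. So on that interval the integrand is at most $16(y\varepsilon/\pi)^2$, and the integral of $f$ is $O(\sqrt\varepsilon)$. This proves (10).

For complex $\rho$ with $|\rho|\le\rho_1<1$ and real $t\ge 0$, we have $|t^2\pm2\rho t+1|\ge(1-\rho_1)(t^2+1)$. Hence $|\pi u(x)/y|\le x/(1-\rho_1)$. It follows that $J_\varepsilon$ is holomorphic in $\rho$ on the unit disc, and locally bounded uniformly in $\varepsilon$. By Vitali's theorem, $J_\varepsilon'(p)\to1$ locally uniformly on $(0,1)$ as $\varepsilon\to0$.

The function $J_\varepsilon(q_0)J_\varepsilon(p)-J_\varepsilon(p_0)J_\varepsilon(1-p)$ vanishes at $p_0$. It converges to $p-p_0$ uniformly on $(0,1)$, and its derivative converges to $1$ uniformly near $p_0$. So we can fix $\varepsilon$ so small that
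$$\Delta(p):=\frac{g(q_0)g(p)-g(p_0)g(1-p)}{g^*},\qquad g^*=\max\{g(p_0),g(q_0)\},$$
has the strict sign of $p-p_0$ for $p\ne p_0$, and $\Delta'(p_0)>0$.

Divide the sample into $\lfloor n/3\rfloor$ triples and a remainder, and count the positive ratios in each part. Then modify the counts of the triples independently:

- on $B^+$, raise the count from $1$ to $2$ with probability $g(q_0)/g^*$;
- on $B^-$, lower the count from $2$ to $1$ with probability $g(p_0)/g^*$.

In the distribution of one count, this moves the signed mass $\Delta(p)$ from $1$ to $2$. Let $\tilde V_e$ be the sum of all the counts. Write $\varphi^{Sg}_e=\phi(V_e)$ and use the test $\phi(\tilde V_e)$.

Modify the triples one at a time. Each modification changes the power by $\Delta(p)\,E[\phi(Y+2)-\phi(Y+1)]$, where $Y$ is the sum of the other counts. The expectation is nonnegative. At the first modification it is positive. Indeed, $Y$ is then binomial on $\{0,\dots,n-3\}$, and the assumption on $\alpha_e$ gives $\phi(1)<\phi(n-1)$.

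So the power is unchanged at $p_0$, strictly larger for $p>p_0$, and strictly smaller for $p<p_0$. By (2) and (3), the new procedure is $w$-unbiased and dominates $\delta^{Sg}$.

Finally, $\tilde V_e$ is binomial when $p=p_0$. Under $p=p_0+t/\sqrt n$, the central limit theorem shows that $(\tilde V_e-np_0)/\sqrt n$ tends to a normal distribution with mean $t(1+\Delta'(p_0)/3)$ and variance $p_0q_0$. For $V_e$ the limiting mean is $t$. The relative efficiency is $(1+\Delta'(p_0)/3)^2>1$. ∎

## 7 Identification with an unknown centre

Now let $X=\tau+Y$, where $Y$ is centrally symmetric and $\tau$ is unknown. The weights are $p_e=P(Y_iY_j>0)$, and only $X$ is observed.

**Theorem 3.** *Let $U\subset\mathbb R^N$ be any nonempty open set. Let $\delta$ be $w$-unbiased on the model in which $\tau\in U$ and the distribution of $Y$ belongs to $\mathcal F_{n+2}$. Then $E\varphi_e=\alpha_e$ for every $e$, every $\tau\in U$ and every even density of $Y$. Thus $\delta$ has the same risk as the procedure which ignores the data and includes each edge $e$ with probability $\alpha_e$.*

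**Proof.** Fix $e$, and let $\psi$ be the average of $\varphi_e-\alpha_e$ over permutations of the observations. For even integrable functions $f_t$ put
$$T^\tau(f_1,\dots,f_n)=\int\psi(\tau+y_1,\dots,\tau+y_n)\prod_tf_t(y_t)\,dy .$$
This is continuous in $\tau$, because translation is continuous in $L^1$.

We show by induction on $m$ that $T^\tau(f_1,\dots,f_n)=0$ for all $\tau\in U$ whenever $\ell_e(f_t)=0$ for all $t>m$. For $m=0$, apply Lemma 1 at each fixed $\tau$, using the description of $L(\mathcal F)$ in Section 6. The case $m=n$ is the theorem.

Assume the statement for $m-1$. Fix the functions $f_t$, $t\ne m$, with $\ell_e(f_t)=0$ for $t>m$. Fix also an integrable function $\chi$ which vanishes outside $U$. The change of variables $x_t=\tau+y_t$ gives
$$\int\chi(\tau)\,T^\tau(f_1,\dots,f_n)\,d\tau=\int g(y)f_m(y)\,dy ,$$
where
$$g(y)=\int\psi(x_1,\dots,x_n)\,\chi(x_m-y)\prod_{t\ne m}f_t(x_t-x_m+y)\,dx .$$
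This is the integral of $\psi$ against a translate of the integrable function $\chi(x_m)\prod_{t\neq m}f_t(x_t-x_m)$. Hence $g$ is bounded and continuous.

By the induction hypothesis, $\int gf_m=0$ for every even $f_m$ with $\ell_e(f_m)=0$. So the even part of $g$ equals $\lambda(I_e-p_0)$ almost everywhere, for some constant $\lambda$. The even part of $g$ is continuous, whereas $I_e$ jumps across the hyperplane $y_i=0$. Therefore $\lambda=0$, and $\int gf_m=0$ for every even $f_m$.

Since $\chi$ is arbitrary and $T^\tau$ is continuous in $\tau$, the statement for $m$ follows. ∎

## 8 Concluding remarks

In convex models, optimality of the sign procedure is governed by condition (C). Under this condition, no unbiased procedure can gain from the magnitudes of the returns or from the other stocks. At an interior threshold, no procedure of any kind is uniformly better. Symmetry is not required.

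For a single elliptical distribution the sign procedure can be uniformly improved. Requiring unbiasedness over Gaussian mixtures with $n+2$ components makes it optimal again. Knowledge of the centre is essential in these mixture models, even if the centre is confined to an arbitrarily small open set.

Two quantitative questions remain open. The critical number of components is located only up to a constant factor, between $(n-1)/4$ and $n+2$. Also, the dominating procedures are constructed to prove inadmissibility; their gain may be small, and we have not tried to maximize it.
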